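# On the Optimal Robustness of Accumulated Local Effects for ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accumulated local effects (ALE) of a ReLU network can change under data and model perturbations. The known bounds cover one feature at a time, and the bound for models need not vanish as the perturbation does. For spectrally normalized networks of any width, we prove upper bounds for every depth, interaction order and Hölder smoothness of the data. We construct examples that match them up to constants, except in one borderline case where a logarithmic factor remains. For bounded densities and $D\ge2$ hidden layers, changing the predictions by $\delta$ can move a main effect by $\Theta(\delta^{1/3}\log^{2(D-2)/3}(1/\delta))$. For interaction effects, no bound linear in total variation holds, and below a sharp smoothness threshold there is no finite bound at all.

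## 1 Introduction

Accumulated local effects [1] are a common replacement for partial dependence [6] when features are dependent. Baniecki, Casalicchio, Bischl and Biecek [2] bounded the change of both explanations under perturbations. For one feature of interest and an $L$-Lipschitz model, they proved

$$|\mathrm{ale}_s(x;f,P)-\mathrm{ale}_s(x;f,\tilde P)|\le 2L\,(x-x_{\min})\max_z d_{\rm TV}(P_z,\tilde P_z),\tag{1}$$

$$|\mathrm{ale}_s(x;f,P)-\mathrm{ale}_s(x;\tilde f,P)|\le (x-x_{\min})\,\|\partial_sf-\partial_s\tilde f\|_\infty.\tag{2}$$

Here $P_z$ is the law of the other features given that feature $s$ equals $z$. They note that the results can be generalized to several features of interest, and they experiment with weight noise in three-layer networks.

For ReLU networks, two difficulties remain. First, an arbitrarily small change of one bias moves a kink, which can keep the right side of (2) constant. Partial and conditional dependence, in contrast, change by at most $\|f-\tilde f\|_\infty$. Second, extending the proof of (1) to interactions requires a bounded mixed derivative, which ReLU networks generally lack. We therefore ask:

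> *What are the best possible robustness bounds for accumulated local effects of ReLU networks?*

We fix the usual certificate for $L$, namely the product of the spectral norms of the layers. The width and the number of features are unrestricted. Let $D$ be the number of hidden layers and $\beta$ the Hölder smoothness of the conditional density. Our contributions are as follows.

1. We find the optimal bound for *data perturbations* of size $\varepsilon$ (Theorem 1). For a pairwise interaction and $D\ge2$, it has four regimes:

   | Smoothness | Worst-case change of ALE |
   |---|---|
   | $\beta\le1/2$ | unbounded |
   | $1/2<\beta<1$ | $\Theta(\varepsilon^{1-1/(2\beta)}\log^{D-2}(1/\varepsilon))$ |
   | $\beta=1$ | $\varepsilon^{1/2}\log^{D-2}(1/\varepsilon)$, up to one logarithmic factor |
   | $\beta>1$ | $\Theta(\varepsilon^{\beta/(\beta+1)})$ |

2. We find the optimal bound for *model perturbations* in terms of $\delta=\|f-\tilde f\|_\infty$ (Theorem 2). For a main effect and bounded densities, it is $\Theta(\delta^{1/2})$ with one hidden layer and $\Theta(\delta^{1/3})$ with two. Each further layer costs a factor of order exactly $\log^{2/3}(1/\delta)$.

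3. We construct examples attaining these rates with a single feature outside $s$ (Section 5). For $D\ge2$, Gaussian noise on the biases of one layer already attains the adversarial rate.

## 2 Related work

### 2.1 Robustness of feature effect explanations

The closest work is [2], whose two perturbation scenarios we adopt. Its bounds for partial and conditional dependence under model perturbations build on [13]. Derivative-based estimation of ALE for neural networks is proposed in [7], and the bias and variance of estimated feature effects are analyzed in [8]. We know of no earlier matching upper and lower bounds for the ALE of neural networks.

### 2.2 Regularity of norm-constrained networks

The slope of a univariate norm-constrained ReLU network has bounded variation if there is one hidden layer [14], or if the constraint is in the $\infty$-norm [10]. The first fact is the case $D=1$ of our Lemma 2. Recent work studies how depth affects the expressivity of norm-constrained networks [16,17].

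Our proofs use several classical ideas.

- The map $u\mapsto\max(u,0)$ is bounded on $L^2$-Sobolev spaces of order below $3/2$ [4,15]. This explains the exponent $3/2$ below, but does not give the exact orders.
- Lemma 1 is a discrete relative of the composition theorems for $p$-variation in [3].
- Lemma 2 uses Rademacher–Menshov chaining in its variational form [12].
- Lemma 6 iterates the logarithmic growth of triangular truncation [11].

We prove the versions that we need.

## 3 Notation and definition of feature effects

Let $s\subset\{1,\dots,p\}$ be the features of interest and $r=|s|$. We write an input as $(z,y)$, where $z\in[0,1]^r$ holds the features in $s$. Put $\partial_s=\partial_{z_1}\cdots\partial_{z_r}$ and $\sigma(u)=u_+=\max(u,0)$. Vector norms are Euclidean and matrix norms are spectral.

**Definition 1 (Normalized networks).** The class $\mathcal N_D$ consists of the functions
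$$f(\mathbf x)=a^\top\sigma\big(W_D\cdots\sigma(W_1\mathbf x+b_1)\cdots+b_D\big)+b_{D+1}$$
of arbitrary finite widths, with $\|a\|\le1$ and all $\|W_\ell\|\le1$.

These functions are 1-Lipschitz. A network whose layer norms have product $L$ is $L$ times a member of $\mathcal N_D$.

**Assumption 1.** Fix $\beta\ge0$ and $M\ge2$. There is a probability measure $q$ such that $P_z(dy)=\rho(z,y)\,q(dy)$ and $\|\rho(\cdot,y)\|_{C^\beta([0,1]^r)}\le M$ for all $y$.

The $C^\beta$ norm bounds the derivatives up to order $\lfloor\beta\rfloor$ and, for noninteger $\beta$, the Hölder seminorm of the highest ones. Thus $\beta=0$ means a bounded density. To avoid questions of existence, we also take $\rho$ to be smooth in $z$, with each derivative bounded. Only $M$ enters our estimates.

**Definition 2 (Accumulated local effects).** Let $x\in[0,1]^r$ and $Q=\prod_i[0,x_i]$. For smooth $f$ and $\eta$, set
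$$I_x(f,\eta)=\int\!\!\int_Q\partial_sf\cdot\eta\;dz\,dq=\sum_\Gamma\pm\int\!\!\int_\Gamma f\cdot\partial_\Gamma\eta\;dz\,dq.\tag{3}$$
The second form follows by integrating by parts once in each coordinate. The sum runs over the $3^r$ faces $\Gamma$ of $Q$, including its vertices and $Q$ itself. The operator $\partial_\Gamma$ differentiates once in each coordinate that varies on $\Gamma$. This form defines $I_x$ for every Lipschitz $f$, and we put $\mathrm{ale}_s(x;f,P)=I_x(f,\rho)$.

This is the uncentered ALE of [1], extended from smooth models by uniform approximation. For $r=1$ it is the definition used in [2].

**Definition 3 (Worst-case change).** Let
$$\omega_{\rm data}(\varepsilon)=\sup\big\{|\mathrm{ale}_s(x;f,P)-\mathrm{ale}_s(x;f,\tilde P)|:\ \max_z d_{\rm TV}(P_z,\tilde P_z)\le\varepsilon\big\},$$
$$\omega_{\rm model}(\delta)=\sup\big\{|\mathrm{ale}_s(x;f,P)-\mathrm{ale}_s(x;\tilde f,P)|:\ \|f-\tilde f\|_\infty\le\delta\big\}.$$
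The suprema range over all $p$ and $x$, all $f,\tilde f\in\mathcal N_D$, and all $P,\tilde P$ satisfying Assumption 1 with a common $q$.

Throughout, $\nu=r-\beta$. The constants in $\lesssim$ and $\asymp$ depend only on $r,\beta,D,M$. We take $\varepsilon,\delta>0$ sufficiently small in terms of these parameters.

## 4 Theoretical analysis

We first bound how much a network can bend along a line. We then split the density into scales and apply this bound at each scale. All lower bounds are proved in Section 5.

### 4.1 Robustness to data perturbation

Consider the single neuron $f=\sigma(z_1+z_2-y)/\sqrt3$. Its mixed derivative is concentrated on the plane $y=z_1+z_2$, so its interaction effect depends only on the density on that plane. Changing the density in a thin slab around the plane costs little in total variation but moves the explanation. A deeper network offers many such planes, and we need to know how strong their kinks can be together.

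Fix points $t_0<\dots<t_n$. The *chord slopes* of a scalar or vector function $u$ are
$$g_i=\frac{u(t_i)-u(t_{i-1})}{t_i-t_{i-1}}\quad(1\le i\le n),\qquad g_0=0.$$
For $\alpha\in\{1,2\}$, put
$$V_\alpha(u)=\max_{0\le i_0<\dots<i_k\le n}\Big(\sum_{l=1}^k\|g_{i_l}-g_{i_{l-1}}\|^\alpha\Big)^{1/\alpha}.$$

**Lemma 1.** *For scalar $u$, we have $V_\alpha(\sigma(u))\le6V_\alpha(u)$.*

*Proof.* Call $i\ge1$ a *crossing* if exactly one of $u(t_{i-1}),u(t_i)$ is positive. Successive crossings have slopes of opposite signs.

The chord slopes of $\sigma(u)$ are $\theta_ig_i$ with $\theta_i\in[0,1]$. We take $\theta_i=1$ if both values are positive, $\theta_i=0$ if neither is, and $\theta_0=\theta_1$. Fix a chain $i_0<\dots<i_k$, and call a step $(i,i')$ of the chain *bad* if $[i,i']$ contains a crossing. Every other step has $\theta_i=\theta_{i'}$, so
$$|\theta_{i'}g_{i'}-\theta_ig_i|\le|g_{i'}-g_i|+|g_i|\cdot\mathbf 1[(i,i')\text{ is bad}].$$

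Consider the index range spanned by a bad step $(i,i')$ and the next two bad steps. It contains two distinct crossings, and hence two successive ones. One of them, say $c$, has $g_cg_i\le0$, which gives $|g_i|\le|g_c-g_i|$.

The ranges that start at every third bad step overlap at most in endpoints. For the last two bad steps, we use $|g_i|=|g_i-g_0|\le V_\alpha(u)$. Therefore $\sum_{\rm bad}|g_i|^\alpha\le(3+2)V_\alpha(u)^\alpha$, and Minkowski's inequality finishes the proof. ∎

For $n\ge1$, define
$$T(n)=\begin{cases}1,&D=1,\\ \sqrt n\,(1+\log n)^{D-2},&D\ge2.\end{cases}$$

**Lemma 2.** *Restrict $f\in\mathcal N_D$ to a line, parametrized at unit speed. For any $n+1$ points on the line, however they are spaced, $V_1(f)\lesssim T(n)$.*

*Proof.* By adding points on the right, we may assume that $n=2^k$. For a function $u$ with chord slopes $g_i$, let
$$E_l(u)^2=\sum_{i=1}^{2^l}\|g_{i2^{k-l}}-g_{(i-1)2^{k-l}}\|^2\le V_2(u)^2,\qquad 0\le l\le k.$$
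Every index interval splits into dyadic intervals, with at most two of each length. So each coordinate $u_j$ satisfies $V_2(u_j)\le\sqrt2\sum_lE_l(u_j)$. Since $\sum_jE_l(u_j)^2=E_l(u)^2$, Lemma 1 and Minkowski's inequality give
$$V_2(\sigma(u))\le6\Big(\sum_jV_2(u_j)^2\Big)^{1/2}\le6\sqrt2\,(k+1)\,V_2(u).\tag{4}$$

Let $u^\ell$ be the vector of preactivations in layer $\ell$. The function $u^1$ is affine with slope of norm at most 1, so the first inequality in (4) gives $V_2(\sigma(u^1))\le6$. Affine maps of norm at most 1 do not increase $V_2$. Hence $V_2(u^D)\lesssim(k+1)^{D-2}$ for $D\ge2$.

For the last layer, let $g_i$ be the chord slopes of $u^D$. Lemma 1 with $\alpha=1$ and the Cauchy–Schwarz inequality yield
$$V_1(f)\le6\sum_j|a_j|V_1(u^D_j)\le6\sum_{i=1}^n\|g_i-g_{i-1}\|.$$
The last sum is at most 1 if $D=1$, and at most $\sqrt n\,V_2(u^D)$ otherwise. ∎

Let $\Phi_0(t)=t$ on $[0,1]$ and $\Phi_0(t)=T(t)$ for $t\ge1$. Let $\Phi$ be the least concave majorant of $\Phi_0$. Since $\Phi_0(t')\lesssim\Phi_0(t)(1+t'/t)$ for all $t,t'>0$, we have $\Phi\asymp\Phi_0$. For $v\in\mathbb R^r$, write
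$$\Delta_vf(z,y)=f(z+v,y)-2f(z,y)+f(z-v,y).$$

**Lemma 3.** *Let $0\le w(z,y)\le A$ and $\int\!\int_{[0,1]^r}w\,dz\,dq\le\lambda$. For $f\in\mathcal N_D$, $\|v\|\le h$ and $z_0\in\mathbb R^r$,*
$$\int\!\!\int_{[0,1]^r}|\Delta_vf(z+z_0,y)|\,w(z,y)\,dz\,dq\lesssim Ah^2\,\Phi\Big(\frac\lambda{Ah}\Big).$$

*Proof.* We may assume that $A=1$ and $v\ne0$. Since $\mathcal N_D$ is translation invariant, we may also assume that $z_0=0$. Extend $w$ by zero and put $S(z,y)=\sum_{i\in\mathbb Z}w(z+iv,y)$. We claim that
$$\sum_i|\Delta_vf(z+iv,y)|\,w(z+iv,y)\lesssim\|v\|\,\Phi(S(z,y)).$$
If $w$ is an indicator, apply Lemma 2 to the at most $3S$ points that occur in the selected differences. Each such difference is $\|v\|$ times a distinct increment of consecutive chord slopes, so the claim follows. For general $w$, write $w=\int_0^1\mathbf 1[w>\theta]\,d\theta$ and use Jensen's inequality.

Now integrate the claim over $y$ and over the cylinder
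$$\{z:\ 0\le\langle z,v\rangle<\|v\|^2,\ \operatorname{dist}(z,\mathbb Rv)\le\sqrt r\}.$$
Its volume is $\asymp\|v\|$, and its translates by $\mathbb Zv$ are disjoint and cover the cube. A second use of Jensen's inequality gives the bound $\|v\|^2\Phi(\lambda/\|v\|)$, up to a constant. By concavity, this is nondecreasing in $\|v\|$. ∎

Next let $\eta$ be $\rho$ or $\rho-\tilde\rho$. Extend $\eta(\cdot,y)$ to $[-1,2]^r$ by higher-order reflection in each coordinate [9]. With a reflection of sufficiently high order, this linear operation is bounded on $L^1$, $C^\beta$ and $C^r$ simultaneously.

Fix a smooth kernel $\kappa$ supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor+1$. Put $\kappa_h=h^{-r}\kappa(\cdot/h)$. With convolution in $z$, define
$$\eta^1=\eta*\kappa_1,\qquad\eta^h=\eta*(\kappa_h-\kappa_{2h})\quad\text{for }h=\tfrac12,\tfrac14,\dots$$
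The partial sums converge to $\eta$ in $C^r$, boundedly in $y$. So (3) gives $I_x(f,\eta)=\sum_hI_x(f,\eta^h)$.

**Lemma 4.** *Suppose that $\int\!\int_{[0,1]^r}|\eta|\,dz\,dq\le2\varepsilon$ with $0<\varepsilon\le1$, and that $r\ge2$ or $\varepsilon=1$. For $f,\tilde f\in\mathcal N_D$,*
$$|I_x(f-\tilde f,\eta^h)|\lesssim h^{-\nu}\|f-\tilde f\|_\infty,\tag{5}$$
$$|I_x(f,\eta^h)|\lesssim h^{2-\nu}\,\Phi\big(\min(\varepsilon h^{-\beta-1},h^{-1})\big).\tag{6}$$

*Proof.* For $h<1$, the kernel defining $\eta^h$ annihilates polynomials of degree at most $\lfloor\beta\rfloor$, and so do its derivatives. Let $\partial^d$ be any derivative of order $d\le r$. Taylor's theorem and Young's inequality give, on the unit cube,
$$|\partial^d\eta^h|\lesssim h^{\beta-d},\qquad\int\!\!\int|\partial^d\eta^h|\,dz\,dq\lesssim h^{-d}\min(\varepsilon,h^\beta).\tag{7}$$
For $h=1$ these bounds are immediate. The first bound and (3) prove (5).

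For (6), fix a smooth even probability density $\psi$ supported in the ball of radius $1/2$. Put $f_h=f*\psi_h*\psi_h$, so that $|f-f_h|\le h$. By (3),
$$I_x(f,\eta^h)=\int\!\!\int_Q\partial_sf_h\,\eta^h\ \pm\int\!\!\int_Q(f-f_h)\,\partial_s\eta^h\ +\sum_{\Gamma\ne Q}\pm\int\!\!\int_\Gamma(f-f_h)\,\partial_\Gamma\eta^h.$$

*First term, $r\ge2$.* The kernel $\partial_1\partial_2\psi_h$ is even and has integral zero. Hence
$$f*\partial_1\partial_2\psi_h=\tfrac12\int\Delta_vf\;\partial_1\partial_2\psi_h(v)\,dv.$$
Put the other $r-2$ derivatives on the second copy of $\psi_h$. Then $|\partial_sf_h|$ is at most a constant times $h^{-r}$ times an average of translates of $|\Delta_vf|$ with $\|v\|\le h$. Apply Lemma 3 to $w=|\eta^h|$, with $A\asymp h^\beta$ and $\lambda\asymp\min(\varepsilon,h^\beta)$ from (7). This gives the right side of (6).

*First term, $r=1$ and $\varepsilon=1$.* For $h=1$, the term is $O(1)$. For $h<1$, let $\zeta$ be the convolution of $\eta$ with the compactly supported primitive of $\kappa_h-\kappa_{2h}$. Then $\zeta'=\eta^h$, and the moment conditions give $|\zeta|\lesssim h^{1+\beta}$. Integrate by parts, using $|f_h'|\le1$ and $f_h''=\frac12\int\Delta_vf\,(\psi_h*\psi_h)''(v)\,dv$. Lemma 3 with $w=1$ bounds the result by a constant times $h^{1+\beta}\Phi(1/h)$, as required.

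*Second term.* We have $f_h-f=\frac12\int\Delta_vf\,(\psi_h*\psi_h)(v)\,dv$. Apply Lemma 3 to $w=h^r|\partial_s\eta^h|$, again with $A\asymp h^\beta$ and $\lambda\asymp\min(\varepsilon,h^\beta)$.

*Boundary terms.* Let $\Gamma$ have dimension $d\le r-1$. The kernel defining $\partial_\Gamma\eta^h$ has size $O(h^{-r-d})$, and each translate of its support meets $\Gamma$ in measure $O(h^d)$. Together with (7), this gives
$$\int\!\!\int_\Gamma|\partial_\Gamma\eta^h|\lesssim\min(\varepsilon h^{-r},h^{\beta-r+1}).$$
Multiplying by $h$ gives $h^{2-\nu}\min(\varepsilon h^{-\beta-1},1)$, which is at most the right side of (6). ∎

**Theorem 1.** *Let $r\ge2$ and $\Lambda=\log(1/\varepsilon)$. The worst-case change of ALE under **data perturbations** is as follows.*

*(a) If $D=1$ and $\beta\ge r-2$, or if $D\ge2$ and $\beta>2r-3$, then*
$$\omega_{\rm data}(\varepsilon)\asymp\varepsilon^{1-\frac{r-1}{\beta+1}}.$$

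*(b) If $D\ge2$ and $r-\frac32<\beta<2r-3$, then*
$$\omega_{\rm data}(\varepsilon)\asymp\varepsilon^{1-\frac{r-3/2}{\beta}}\,\Lambda^{D-2}.$$

*(c) If $D\ge2$ and $\beta=2r-3$, then $\varepsilon^{1/2}\Lambda^{D-2}\lesssim\omega_{\rm data}(\varepsilon)\lesssim\varepsilon^{1/2}\Lambda^{D-1}$.*

*(d) In all other cases, $\omega_{\rm data}(\varepsilon)=\infty$.*

*Proof of the upper bounds.* We sum (6) over dyadic $h$, with $\eta=\rho-\tilde\rho$. Put $h_1=\varepsilon^{1/(\beta+1)}$. For $h\ge h_1$, the terms are $O(\varepsilon h^{1-r})$. Their sum is $O(h_1^{2-\nu})$, which is the rate in (a).

Let $D=1$. If $\nu<2$, the remaining terms are $O(h^{2-\nu})$ and also sum to $O(h_1^{2-\nu})$.

If $D=1$ and $\nu=2$, we must show that ALE is bounded. Approximate $\sigma$ uniformly by a smooth convex 1-Lipschitz function, and integrate by parts only in $z_3,\dots,z_r$. The resulting derivatives of $\rho$ are bounded by $M$. For neuron $j$, the derivative $\partial_1\partial_2$ has constant sign. Its absolute integral over a rectangle in $[0,1]^2$ therefore equals the modulus of a mixed difference, which is at most $2|(W_1)_{j1}|$. Finally, $\sum_j|a_j||(W_1)_{j1}|\le1$.

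Now let $D\ge2$ and $\nu<3/2$. Put $h_2=\varepsilon^{1/\beta}<h_1$. For $h\le h_2$, the terms are $O(h^{3/2-\nu}\log^{D-2}(1/h))$. Their sum is $O(h_2^{3/2-\nu}\Lambda^{D-2})$, which is the rate in (b). For $h_2\le h\le h_1$, the right side of (6) has order
$$h_1^{2-\nu}\,(h/h_1)^{\mu}\,\big(1+\log(h_1/h)\big)^{D-2},\qquad\mu=\frac{\beta-(2r-3)}2.$$
At $h=h_1$ and $h=h_2$, this expression has the orders in (a) and (b), respectively. If $\mu>0$, the sum is dominated by $h\asymp h_1$. If $\mu<0$, it is dominated by $h\asymp h_2$. If $\mu=0$, there are $O(\Lambda)$ terms of size $O(\varepsilon^{1/2}\Lambda^{D-2})$. ∎

**Remark 1.** Every power of $\varepsilon$ in Theorem 1 is below 1. Thus the linear bound (1) does not extend to any interaction order under a Lipschitz assumption on the model. This remains true if any fixed number of derivatives of the densities are bounded.

### 4.2 Robustness to model perturbation

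The neurons $\sigma(z-\frac12)$ and $\sigma(z-\frac12-\delta)$ differ by at most $\delta$, and so do their ALE curves. Their derivatives nevertheless differ by 1 in the supremum norm, so (2) does not detect that they are close. We measure the perturbation by $\|f-\tilde f\|_\infty$ instead. If $\beta\ge r$, formula (3) immediately gives $\omega_{\rm model}(\delta)\lesssim\delta$. The next theorem covers all remaining cases.

**Theorem 2.** *Let $r\ge1$, $\nu=r-\beta>0$ and $\Lambda=\log(1/\delta)$. The worst-case change of ALE under **model perturbations** is*
$$\omega_{\rm model}(\delta)\asymp\begin{cases}\delta^{1-\nu/2},&D=1,\ \nu\le2,\\[2pt] \delta^{1-2\nu/3}\,\Lambda^{2\nu(D-2)/3},&D\ge2,\ \nu<3/2.\end{cases}$$
*In all other cases, $\omega_{\rm model}(\delta)=\infty$. For $D\ge2$, the lower bounds are attained by networks that differ only in $b_D$, by a vector of norm at most $\delta$.*

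*Proof of the upper bounds.* Apply Lemma 4 with $\eta=\rho$ and $\varepsilon=1$, using (6) for both networks. This gives
$$\omega_{\rm model}(\delta)\lesssim\sum_hh^{-\nu}\min\big(\delta,\ h^2T(1/h)\big).$$
Put $h_0=\delta^{1/2}$ if $D=1$, and $h_0=(\delta/\Lambda^{D-2})^{2/3}$ otherwise. Then $h_0^2T(1/h_0)\asymp\delta$.

The terms with $h\ge h_0$ sum to $O(\delta h_0^{-\nu})$, because $\nu>0$. The terms with $h<h_0$ do too, provided that $\nu<2$ for $D=1$ and $\nu<3/2$ for $D\ge2$. This is the stated rate. For $D=1$ and $\nu=2$, the proof of Theorem 1 showed that ALE is bounded. ∎

## 5 Worst-case examples

**Setup.** Let $z$ be uniform on $[0,1]^r$. Let $y$ be a single feature, with $q$ uniform on $[-r,1]$, and put $t=z_1+\dots+z_r+y$. Take a univariate network $F\in\mathcal N_D$ and a function $\chi\in C_c^\infty(0,1)$ with integral zero. Set
$$f=F(t)/\sqrt{r+1},\qquad\rho=1+\chi(t).$$
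Positive homogeneity of $\sigma$ gives $f\in\mathcal N_D$. For every $z$, the range of $t$ contains $[0,1]$. So $\rho$ satisfies Assumption 1 whenever $\|\chi\|_{C^\beta}$ is below a small constant.

Write $I$ for $I_x$ at $x=(1,\dots,1)$. Then
$$|I(f,\chi)|=(r+1)^{-3/2}\Big|\int_0^1F\chi^{(r)}\,dt\Big|,\qquad|I(f-\tilde f,1)|\le2^r\|f-\tilde f\|_\infty.\tag{8}$$
The identity follows by integration by parts for smooth $F$, and then by uniform approximation. The inequality follows from (3). For every $z$, the conditional laws with densities $1$ and $1+\chi$ have total variation distance $\|\chi\|_1/(2r+2)$.

We need networks that compute many tall, narrow bumps. The last hidden layer will add these bumps with only a constant loss in height.

**Lemma 5.** *Let $D\ge2$, and let $u(t)$ be the output of $D-1$ normalized hidden layers. Suppose that on $[0,1]$ the coordinates of $Wu(t)+b$, with $\|W\|\le1$, are nonnegative functions $B_{k,i}$ in $J$ groups indexed by $k$. Suppose also that each group has size a power of two, and at most one nonzero member at each $t$. Then, for any signs $\varsigma_k$, some $F\in\mathcal N_D$ satisfies*
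$$F=\frac1{2\sqrt J}\sum_k\varsigma_k\sum_iB_{k,i}\quad\text{on }[0,1].$$
*Changing $b_D$ by a vector of norm $(\sum_k\max_{i,t}B_{k,i}(t)^2)^{1/2}$ makes $F$ vanish on $[0,1]$.*

*Proof.* For a group of size $m$, let $U$ be a Hadamard matrix of order $m$. Apply the isometry $(2m)^{-1/2}\binom{U}{-U}$ to the group, followed by $\sigma$. Where $B_{k,i}(t)>0$, exactly $m$ of the $2m$ new neurons equal $(2m)^{-1/2}B_{k,i}(t)$, and the others vanish. Give each of them the output weight $\varsigma_k(2mJ)^{-1/2}$. The full output vector has norm 1 and yields $F$.

Lowering each bias in the group by $(2m)^{-1/2}\max_{i,t}B_{k,i}(t)$ switches off all its neurons on $[0,1]$. ∎

Let $\tau(t)=\min(t,1-t)_+$ be the triangular bump on $[0,1]$.

**Lemma 6.** *There is $c_D>0$ such that, for every power of two $m\ge2^D$ and every $0<\gamma\le c_Dm^{-2}T(m)$, some $F,\tilde F\in\mathcal N_D$ satisfy*
$$F(t)=\frac\gamma2\sum_{i=0}^{m-1}\tau(mt-i),\quad\tilde F(t)=0\quad\text{on }[0,1],\qquad\|F-\tilde F\|_\infty\le\gamma.$$
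*For $D\ge2$, they differ only in $b_D$, by a vector of norm at most $\gamma$.*

*Proof.* A function $\sum_jd_j\sigma(t-t_j)$ with $\sum_j|d_j|\le1$ lies in $\mathcal N_1$: give neuron $j$ input and output weights of modulus $|d_j|^{1/2}$. The displayed sum has $\sum_j|d_j|=2\gamma m^2$. This settles $D=1$, with $\tilde F=0$.

Let $D\ge2$. Divide $[0,1]$ into $N=2m=2^k$ equal cells, numbered from 0. All our neurons will be affine on each cell. The *slope matrix* $A$ of a layer has one row per neuron and one column per cell.

If a matrix $B$ satisfies $\|Bc\|\le\|Ac\|$ for all $c\in\mathbb R^N$, then $B=WA$ for some $W$ with $\|W\|\le1$. After choosing biases, any continuous functions with slope matrix $B$ can therefore serve as the next preactivations.

Put $\hat c(\theta)=\sum_lc_le^{\mathrm il\theta}$ and $w_n(\theta)=\min(2^n,1/|\theta|)$. Norms of functions of $\theta$ are taken in $L^2([-\pi,\pi],d\theta/2\pi)$. We say that a layer has *strength* $(G,n)$ if
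$$\|Ac\|\ge G\,\|w_n\hat c\|\quad\text{for all }c\in\mathbb R^N.$$

*The first layer.* Use the neurons $(2N)^{-1/2}\sigma(t-j/N)$ for $0\le j<N$, together with $2^{-1/2}\sigma(t)$. Their input weights have norm 1. With $C_j=\sum_{l\ge j}c_l$ for $0\le j<N$, we have
$$\|Ac\|^2=\tfrac12\big(\|C\|^2/N+C_0^2\big),\qquad\hat c=(1-e^{-\mathrm i\theta})\hat C+e^{-\mathrm i\theta}C_0.$$
Since $|1-e^{-\mathrm i\theta}|\,w_k\le1$ and $\|w_k\|^2\le N$, it follows that
$$\|w_k\hat c\|\le\|C\|+\sqrt N|C_0|\le2\sqrt N\|Ac\|.$$
So the first layer has strength $(1/(2\sqrt N),k)$.

*The gain from one layer.* We show that a layer of strength $(G,n)$ can be followed by one of strength $(GJ/90,n-J)$, for any integer $1\le J\le n$. Define
$$d_l=\frac G{4\pi}\sum_{i=0}^n\big(1-|l|/2^i\big)_+,\qquad B_{jl}=d_{l-j}\quad(j\in\mathbb Z,\ 0\le l<N).$$
Only finitely many rows of $B$ are nonzero. The Fejér kernel
$$K_R(\theta)=\frac{\sin^2(R\theta/2)}{R\sin^2(\theta/2)}$$
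satisfies $0\le K_R\le\min(R,\pi^2/(R\theta^2))$. Summing geometric series gives
$$0\le\hat d=\frac G{4\pi}\sum_{i=0}^nK_{2^i}\le Gw_n.$$
By Parseval's identity, $\|Bc\|\le\|Ac\|$.

Preactivation $j$ is nondecreasing, because $d_l\ge0$. Choose its bias so that it vanishes at the point of $[0,1]$ closest to $j/N$. After $\sigma$, the slope matrix is exactly $d_{l-j}\mathbf 1[l\ge j]$. Its Fourier multiplier has modulus $\frac G{4\pi}|\sum_{i=0}^nS_{2^i}|$, where
$$S_R(\theta)=\sum_{l=0}^{R-1}(1-l/R)e^{\mathrm il\theta}.$$
By symmetry, it suffices to consider $0<\theta\le\pi$. There,
$$\operatorname{Re}S_R=\frac{1+K_R}2,\qquad\operatorname{Im}S_R=\frac{R\sin\theta-\sin R\theta}{4R\sin^2(\theta/2)}\ge0.$$
We distinguish three cases.

- If $R\theta\le\pi$, then $\operatorname{Re}S_R\ge2R/\pi^2$.
- If $\pi/R<\theta\le\pi/2$, then $R\sin\theta\ge2$, so $\operatorname{Im}S_R\ge1/(\pi\theta)$.
- If $\theta>\pi/2$, we use $\operatorname{Re}S_R\ge1/2$.

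In every case, $\operatorname{Re}S_R+\operatorname{Im}S_R\ge\frac15\min(R,1/\theta)$. The multiplier therefore has modulus at least
$$\frac G{20\sqrt2\,\pi}\sum_{i=0}^nw_i\ge\frac{GJ}{90}\,w_{n-J},$$
as claimed.

*The last layer.* Apply this step $D-2$ times with $J=\lfloor k/D\rfloor$. Layer $D-1$ then has strength $(G,n)$ with $n\ge0$ and $G\gtrsim N^{-1/2}k^{D-2}$. Since $w_n\ge1/\pi$, its slope matrix satisfies $\|Ac\|\ge(G/\pi)\|c\|$.

The $m$ functions $\gamma\tau(mt-i)$ have a slope matrix of norm $\sqrt2\,\gamma m$. This is at most $G/\pi$ if $c_D$ is small enough. Lemma 5 with one group completes the proof. ∎

To pair these networks with data, fix $\chi_0\in C_c^\infty(0,1)$ with
$$\int\chi_0=0,\qquad\int\tau\chi_0^{(r)}\ne0.$$
Such a function exists, since otherwise the distribution $\tau^{(r)}$ would be constant on $(0,1)$ and $\tau$ would be a polynomial there. The same argument works for any continuous nonpolynomial function in place of $\tau$.

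Scale $\chi_0$ by a sufficiently small constant and put
$$\chi_m(t)=m^{-\beta}\sum_{i=0}^{m-1}\chi_0(mt-i).$$
Then $1+\chi_m$ satisfies Assumption 1, and $\|\chi_m\|_1\le m^{-\beta}$. For the network in Lemma 6, formula (8) gives
$$|I(f,\chi_m)|\asymp\gamma m^\nu.\tag{9}$$

### 5.1 Robustness to data perturbation

*Proof of the lower bounds in Theorem 1.* In each case, we compare the conditional densities $1$ and $1+\chi$.

**One bump.** Take $F(t)=\frac h4\tau(t/h)$ and $\chi(t)=h^\beta\chi_0(t/h)$, with $h=\varepsilon^{1/(\beta+1)}$. The function $F$ is nonnegative and lies in $\mathcal N_1$, so it lies in every $\mathcal N_D$. We have $\|\chi\|_1\le\varepsilon$, and (8) gives $|I(f,\chi)|\asymp h^{2-\nu}$. This proves (a).

**Many bumps.** Let $m$ be the smallest power of two with $m^{-\beta}\le\varepsilon$, and let $\gamma=c_Dm^{-2}T(m)$. By (9), the change has order $m^{\nu-3/2}\Lambda^{D-2}$. This proves (b) and the lower bound in (c).

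For (d), use $\chi=\varepsilon\chi_m$ with $\gamma=c_Dm^{-2}T(m)$, and let $m\to\infty$. The change has order $\varepsilon m^{\nu-2}T(m)$. This tends to infinity in every case of (d) except $D=2$, $\nu=3/2$, which we treat next.

**Many scales.** For a dyadic interval $E\subset[0,1]$, let $e_E$ equal $|E|^{-1/2}(1,-1,-1,1)$ on its four quarters and zero elsewhere. These functions are orthonormal, since each is a normalized difference of the Haar functions on the two halves of $E$.

Use the intervals of lengths $2^{-k}$, for $k_0<k\le k_0+J$. Take a power of two $N\ge2^{k_0+J+2}$ and put $t_j=(j+\frac12)/N$ for $0\le j<N$. Let the first layer consist of the neurons $N^{-1/2}\sigma(t-t_j)$. The matrix $(N^{-1/2}e_E(t_j))_{E,j}$ has orthonormal rows, and it produces
$$B_E(t)=\frac1N\sum_je_E(t_j)\,\sigma(t-t_j).$$
This function vanishes outside $E$, increases on the first half of $E$, and decreases symmetrically on the second half. Lemma 5 therefore applies, with one group for each $k$.

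As $N\to\infty$, $B_E$ converges uniformly to $|E|^{3/2}B((t-\min E)/|E|)$, where $B$ is a fixed piecewise quadratic bump that is not a polynomial. Choose $\chi_0$ with $\int B\chi_0^{(r)}>0$. Using the same signs as in Lemma 5, set
$$\chi=\sum_k\varsigma_k\chi_{2^k}.$$
Here $\beta=r-3/2$ has fractional part $1/2$, and
$$\sum_k2^{-k/2}\min(1,2^k|t-t'|)\lesssim|t-t'|^{1/2}.$$
So $\|\chi\|_{C^\beta}$ is small uniformly in $J$, once $\chi_0$ is scaled by a small constant. Also $\|\chi\|_1\lesssim2^{-k_0\beta}$, which is below $\varepsilon$ for large $k_0$.

Now average $\int F\chi^{(r)}$ over independent uniform signs. The terms that pair different scales vanish. As $N\to\infty$, the average tends to
$$\frac1{2\sqrt J}\sum_k2^{k(\nu-3/2)}\int B\chi_0^{(r)}=\frac{\sqrt J}2\int B\chi_0^{(r)}.$$
Hence some $N$ and some signs give $|I(f,\chi)|\gtrsim\sqrt J$. Since $J$ is arbitrary, (d) follows. ∎

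### 5.2 Robustness to model perturbation

*Proof of the lower bounds in Theorem 2.* Use the density $1+\chi_m$ and the two networks from Lemma 6. By (8) and (9), there is a constant $c>0$ such that their explanations differ by at least
$$c\,\gamma m^\nu-2^r\gamma.$$
Take $\gamma=\delta$, and let $m$ be the largest power of two with $c_Dm^{-2}T(m)\ge\delta$. Then $m\asymp\delta^{-1/2}$ for $D=1$, and $m\asymp(\Lambda^{D-2}/\delta)^{2/3}$ for $D\ge2$. Since $\nu>0$, the first term dominates and gives the stated rates.

For the infinite cases, take $\gamma=c_Dm^{-2}T(m)$ and let $m\to\infty$. Again only $D=2$, $\nu=3/2$ remains, and there we use the example with many scales. By Lemma 5, a bias change of norm $O(2^{-3k_0/2})$ makes $F$ vanish on $[0,1]$. This norm is below $\delta$ for large $k_0$. The explanation changes by at least $c\sqrt J-2^r\delta$, which is unbounded in $J$. ∎

**Remark 2 (Gaussian noise).** For $D\ge2$ and $0<\nu<3/2$, random noise attains the rate of Theorem 2 in expectation. Take the network $F$ from Lemma 6, with $\gamma=\delta$ and $m$ as above. Obtain $\tilde F$ by adding independent $N(0,\delta^2/(2m))$ noise to its $2m$ last hidden biases. The noise vector has expected norm at most $\delta$. On the $i$-th bump, the construction in Lemma 5 gives
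$$\mathbb E\tilde F(t)-F(t)=\tfrac\delta2\,H(\tau(mt-i)),\qquad H(u)=\mathbb E|u+Z|-u,\quad Z\sim N(0,1).$$
Since $H'(1/2)<0$, the function $H\circ\tau$ has a kink, and we can choose $\chi_0$ for it in place of $\tau$. By (8) and Jensen's inequality, the expected absolute change of ALE is at least $c\,\delta m^\nu-2^r\delta$. Partial and conditional dependence change by at most $\delta$ in expectation. Thus the weaker response of ALE to parameter noise observed on benchmarks in [2] is not a general property of the method.

**Remark 3 (Centering).** The lower bounds survive centering and the removal of lower-order effects, up to a factor $2^r$. Indeed, $I$ is the alternating sum of the ALE surface over the vertices of the cube. This sum is unchanged by subtracting functions of fewer than $r$ features.

## 6 Conclusion

We established how far the ALE bounds of [2] can be improved or extended for spectrally normalized ReLU networks. For main effects under bounded densities, the distance between derivatives can be replaced by the distance between predictions. From two hidden layers on, the optimal exponent is $1/3$, and depth determines the logarithmic factor. For effects of order $r\ge2$ in such networks, a width-independent guarantee exists exactly when the conditional density has more than $r-3/2$ derivatives.

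**Limitations and future work.** We did not close the logarithmic gap in Theorem 1(c), which includes pairwise effects under Lipschitz densities. The depth is fixed, and the constants depend on it. Our examples are tailored to the size of the perturbation, so they do not describe typical trained models. The results concern population effects of neural networks. Binned estimators and tree models need a separate analysis.
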